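# Split Monotone Variational Inclusion Problems Without the Adjoint Operator: A Compactness Dichotomy and the Threshold for Adjoint Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study split problems in separable, infinite-dimensional real Hilbert spaces when the transfer operators can be evaluated but their adjoints cannot. Fix a known closed convex input set $C$. If $C$ is boundedly compact, a parallel projection algorithm converges strongly for every consistent split monotone variational inclusion problem with multiple output sets and cocoercive single-valued parts. For every other $C$, no adjoint-free algorithm, even an adaptive and randomized one, converges weakly to a solution with probability bounded away from zero on all consistent problems $x\in C$, $Tx=b$. When $C$ is the whole space, this remains true for injective compact $T$. If $T$ lies within distance $\delta$ of a known operator $T_0$, one adjoint-free algorithm solves all consistent equations $Tx=b$ when $\delta$ is below the larger of the essential minimum moduli of $T_0$ and $T_0^*$, and none does when $\delta$ is above it.

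**Keywords:** Split monotone variational inclusion problem, Adjoint-free algorithm, Adjoint mismatch, Shrinking projection, Strong convergence.

**2010 Mathematics Subject Classification:** 47H05, 47J25, 47A52, 65J20, 68Q17.

## 1. Introduction

Fixed point methods solve a complicated problem by repeating a few simple operations on its data. A convergence theorem shows that a given list of operations is sufficient. This paper asks whether one of the standard operations for split problems is also necessary.

The split feasibility problem of Censor and Elfving [9] is to find

$$x\in C\quad\text{such that}\quad Tx\in Q, \tag{1}$$

where $C$ and $Q$ are closed convex subsets of Hilbert spaces and $T$ is a bounded linear operator. Byrne's CQ algorithm [8],

$$x_{n+1}=P_C\big(x_n-\gamma T^*(Id-P_Q)Tx_n\big),\qquad 0<\gamma<2/\|T\|^2, \tag{2}$$

converges weakly to a solution whenever one exists. Moudafi [12] replaced the two sets by solution sets of monotone inclusions, and several output sets are treated in [14]. We consider the problem

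$$\text{find } x\in\Gamma:=C\cap\bigcap_{j=1}^M T_j^{-1}\big((A_j+B_j)^{-1}(0)\big), \tag{3}$$

where $T_j:H\to H_j$ is bounded and linear, $A_j$ is maximal monotone and $B_j$ is single-valued and monotone. For $C=(A_0+B_0)^{-1}(0)$, this is the split monotone variational inclusion problem with multiple output sets. Arfat [1] recently proposed an algorithm for it which combines inertia, regularization and parallel selection with the shrinking projection method of [17].

Like (2), that algorithm applies the adjoints at every iteration. In applications the adjoint is often unavailable or inexact. This has led to methods with unmatched adjoints [10, 13] and, in finite dimensions, to adjoint-free random descent [11]. One might expect the adjoint to be dispensable in any separable space, because

$$T^*y=\lim_{m\to\infty}\sum_{l\le m}\langle y,Te_l\rangle e_l$$

for an orthonormal basis $(e_l)$. All that is missing is a bound for the truncation error. We show that this loss cannot in general be repaired. In separable infinite-dimensional spaces we prove the following.

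1. For a fixed known set $C$ and cocoercive $B_j$, one adjoint-free algorithm solves all consistent problems (3) **if and only if $C$ is boundedly compact** (Corollary 3.3). Allowing randomization and asking only for weak convergence does not change the answer.
2. For $C=H$, the equation $Tx=b$ has no convergent adjoint-free algorithm on the class of surjective operators (Theorem 3.2). It has none on the class of injective compact operators either, although the solution is then unique (Theorem 3.4).
3. For linear equations, the tolerable error in an approximate adjoint has an exact threshold, which is zero for every compact model operator (Theorem 3.5).

The closest earlier negative results concern particular methods or different information. Seidman [15] showed that least-squares projection can diverge. Aspri, Korolev and Scherzer [2] studied reconstruction from input–output pairs and obtained convergence under additional conditions. Bakushinskii's veto [3] concerns noisy data, whereas our data are exact. Boullé et al. [7] studied the recovery of an operator without its adjoint.

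Ben-Artzi et al. [5] proved that invertible infinite linear systems cannot be solved in one limit by reading finitely many matrix entries per step. Our algorithms receive much more: the whole vector $Tq$ for any chosen $q$. With this information, invertible systems are solved by least-squares projection, so a different obstruction is needed. Our proofs share with [5] the idea of changing the part of an operator that has not yet been inspected. The use of compactness in the positive direction goes back to Tikhonov [18].

Section 2 defines the algorithms and collects the lemmas. Section 3 contains the main results. Section 4 gives examples, including a consequence for forward–backward methods without cocoercivity.

## 2. Preliminaries

All Hilbert spaces are real and separable, and $H$ and $Y$ are infinite-dimensional. We fix an orthonormal basis $(e_l)$ of $H$ and let $\Pi_m$ be the projection onto $X_m=\operatorname{span}\{e_1,\dots,e_m\}$. The set $C\subset H$ is nonempty, closed and convex. It is *boundedly compact* if its intersection with every closed ball is compact. A *Riesz sequence* is a sequence whose Gram matrix is bounded and boundedly invertible on $\ell^2$.

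We write $J_r^A=(Id+rA)^{-1}$. If $A$ is maximal monotone, $B$ is $\alpha$-cocoercive and $0<r\le2\alpha$, then $J_r^A(Id-rB)$ is nonexpansive with fixed point set $(A+B)^{-1}(0)$; see [4].

The negative results concern the special case

$$\text{find }x\in C\text{ with }Tx=b,\qquad T:H\to Y, \tag{4}$$

obtained from (3) by taking $M=1$, $B_1=0$ and $A_1=N_{\{b\}}$, the normal cone operator.

**Definition 2.1.** An *adjoint-free algorithm* for (4) draws a seed $\omega$ from a standard Borel probability space and produces queries $q_n\in H$ and iterates $x_n\in H$. The query $q_n$ is a Borel function of $(\omega,b,Tq_1,\dots,Tq_{n-1})$, and $x_n$ is a Borel function of $(\omega,b,Tq_1,\dots,Tq_n)$. These functions may depend on $C$ in any way. The algorithm is *deterministic* if it ignores $\omega$. It *succeeds* if $(x_n)$ converges weakly to a solution of (4).

The definition for (3) is analogous, with all data other than the $T_j$ known. A method that uses several evaluations per iteration fits the definition after its iterates are repeated.

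The *transcript* of a run consists of the seed and the answers to the queries. For two laws of the transcript, $\|\mathbb P-\mathbb P'\|_n$ is the supremum of $|\mathbb P(E)-\mathbb P'(E)|$ over events $E$ determined by the seed and the first $n$ answers.

**Lemma 2.2.** *Suppose that $C$ is not boundedly compact. Then there are $p\in C$, a Riesz sequence $(\varphi_k)$, a constant $\Lambda>0$ and a $\Lambda$-Lipschitz map $\Theta$ from the closed unit ball of $\ell^1$ into $C-p$ such that $\Theta(0)=0$ and $\langle\varphi_k,\Theta(s)\rangle=s_k$ for all $k$ and $s$.*

*Proof.* Some bounded sequence in $C$ has no strongly convergent subsequence. Taking a weak cluster point $p\in C$, we find $v_k\in C-p$ with $v_k\rightharpoonup0$ and $0<a\le\|v_k\|\le\Lambda$. Along a subsequence, $\sum_{k\ne l}|\langle v_k,v_l\rangle|\le a^2/2$. Then $(v_k)$ is a Riesz sequence, and so is its biorthogonal sequence $(v_k^*)$ in its closed span. Put

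$$\varphi_k=v_{2k}^*-v_{2k-1}^*,\qquad \Theta(s)=\sum_k\big(s_k^+v_{2k}+s_k^-v_{2k-1}\big).$$

The set $C-p$ is closed, convex and contains $0$, so it contains $\Theta(s)$. The other properties follow from the formulas. $\square$

The next lemma shows that Gaussian noise hides small changes, even from exact queries. It uses the standard behavior of Gaussian measures under adaptive linear observations [19].

**Lemma 2.3.** *Let $g_1,g_2,\dots$ be independent centered Gaussian vectors in $H$ with injective covariances $\Sigma_i$, independent of the seed. For a sequence $h=(h_i)$ in $H$, let $\mathbb P_h$ be the law of the transcript when each query $q$ receives the answer $(\langle g_i+h_i,q\rangle)_{i\ge1}$. Put $V_n=\operatorname{span}\{q_1,\dots,q_n\}$ and*

$$|u|_{i,n}=\max\{|\langle u,x\rangle|:x\in V_n,\ \langle\Sigma_ix,x\rangle\le1\}.$$

*Then*

$$\|\mathbb P_h-\mathbb P_{h'}\|_n\le n\,\mathbb E_h\min\Big\{1,\sum_i|h_i-h_i'|_{i,n}\Big\}.$$

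*Proof.* Condition on the seed and the first $m-1$ answers. This fixes $q_1,\dots,q_m$. By induction, the $g_i$ remain independent, and each has its Gaussian law conditioned on its inner products with $V_{m-1}$.

Let $w_i$ be the component of $q_m$ orthogonal to $V_{m-1}$ for the inner product $\langle\Sigma_i\cdot,\cdot\rangle$. The number $\langle g_i+h_i,q_m-w_i\rangle$ is a linear combination of earlier answers, with coefficients independent of $h$. The numbers $\langle g_i+h_i,w_i\rangle$ are conditionally independent and normal, with means $\langle h_i,w_i\rangle$ and variances $\langle\Sigma_iw_i,w_i\rangle$. They vanish when $w_i=0$.

Two normal laws with variance $s^2>0$ and means $\mu,\mu'$ have total variation distance at most $|\mu-\mu'|/s$. At the same history, the two conditional laws of the $m$-th answer therefore differ by at most $\min\{1,\sum_i|h_i-h_i'|_{i,m}\}$. Replace these conditional laws one at a time, starting with $m=n$, and use $|u|_{i,m}\le|u|_{i,n}$. $\square$

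The following lemma hides a kernel. Its reduction to nonadaptive queries by rotation invariance is the one used in [16].

**Lemma 2.4.** *Let $G_i$ be countably many $d_i\times d_i$ matrices with independent standard normal entries, where $d_i\ge4$, and let $z_i$ be uniform unit vectors in $\mathbb R^{d_i}$. Assume that all these objects and the seed are independent. Suppose that each query applies every matrix to one adaptively chosen vector. Then replacing every $G_i$ by $G_i(Id-z_iz_i^\top)$ changes the law of the transcript by at most $\sum_i n/\sqrt{d_i}$ in $\|\cdot\|_n$.*

*Proof.* We may assume $n<d_i$ for all $i$. By Gram–Schmidt, we may also assume that the vectors submitted to each matrix are orthonormal. Both matrix laws are invariant under orthogonal multiplication on the right. Given the earlier answers, the matrices remain independent, and their laws are invariant under orthogonal maps fixing the earlier queries. By induction, the seed and the answers have the same joint law as the seed and the first $n$ columns of the matrices.

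It remains to compare these columns for one matrix of size $d$. Let $w$ consist of the first $n$ coordinates of $z$, and put $t=\|w\|^2$. Given $z$, we compare $d$ independent samples from $N(0,Id-ww^\top)$ and from $N(0,Id)$. For $t\le1/2$, the relative entropy is

$$\tfrac d2\big(-t-\ln(1-t)\big)\le dt^2/2.$$

By Pinsker's inequality, the distance is at most $\sqrt d\,t$. This bound is trivial for $t>1/2$. Finally, $\mathbb Et=n/d$. $\square$

Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$.

**Lemma 2.5.** *Let $\mathbb P_\kappa$, $\kappa\in\overline{\mathbb N}^{\mathbb N}$, be laws of the transcript. Let $\Delta_{i,n,k}\ge0$ be bounded Borel functions of the seed and the first $n$ answers, nondecreasing in $n$ and decreasing pointwise to $0$ as $k\to\infty$. Suppose that*

$$\|\mathbb P_{\kappa'}-\mathbb P_\kappa\|_n\le\sum_{i:\,\kappa_i'\ne\kappa_i}\mathbb E_\kappa\Delta_{i,n,\kappa_i'} \tag{5}$$

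*whenever $\kappa'$ arises from $\kappa$ by making some infinite entries finite. Then there are integers $k_i$ such that $\kappa\mapsto\mathbb P_\kappa$ is continuous, for every $\|\cdot\|_n$, on the compact metrizable space*

$$\mathcal K=\prod_i\{k_i,k_i+1,\dots,\infty\}.$$

*Proof.* Let $\mathcal L_i$ be the compact set of all $\kappa$ with $\kappa_l=\infty$ for $l\ge i$. Points of $\mathcal L_i$ close to a given $\kappa\in\mathcal L_i$ differ from it only where it is infinite. Thus (5) and dominated convergence give continuity on $\mathcal L_i$. By Dini's theorem, we can choose $k_i$ with $\mathbb E_\kappa\Delta_{i,i,k_i}\le2^{-i}$ for all $\kappa\in\mathcal L_i$.

For $\kappa\in\mathcal K$, let $\kappa^{(i)}$ be obtained by making all entries from the $i$-th on infinite. It belongs to $\mathcal L_l$ for every $l\ge i$. For $i\ge n$, (5) gives

$$\|\mathbb P_\kappa-\mathbb P_{\kappa^{(i)}}\|_n\le\sum_{l\ge i}2^{-l}.$$

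Hence $\kappa\mapsto\mathbb P_\kappa$ is a uniform limit of continuous maps. $\square$

## 3. Convergence Analysis

We begin with the positive result. Let $C$ be boundedly compact, let $B_j$ be $\alpha_j$-cocoercive, and put $S_j=J_{r_j}^{A_j}(Id-r_jB_j)$ with $0<r_j\le2\alpha_j$. The algorithm below uses the cuts of the shrinking projection method [17] and a furthest-candidate rule as in [1]. It revises all earlier cuts as more columns of the $T_j$ become known.

---

**Algorithm 1** An Adjoint-Free Parallel Projection Algorithm

**Initialization:** Choose $u\in H$ and put $x_1=P_Cu$. Using bounded compactness, choose integers $m(n)$ such that $\|z-\Pi_{m(n)}z\|\le n^{-2}$ whenever $z\in C$ and $\|z\|\le n$.

**Step 1.** Let $j_n$ be the first index maximizing $\|T_jx_n-S_jT_jx_n\|$. Put
$$y_n=T_{j_n}x_n,\qquad d_n=y_n-S_{j_n}y_n.$$

**Step 2.** Evaluate $T_je_l$ for $j\le M$ and $l\le m(n)$, and form
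$$C_{n+1}=\Big\{z\in C:\langle d_k,\,y_k-T_{j_k}\Pi_{m(n)}z\rangle\ge\tfrac12\|d_k\|^2-\tfrac1n\|d_k\|\ \text{ for all }k\le n\Big\}.$$
Put $x_{n+1}=P_{C_{n+1}}u$, or $x_{n+1}=x_1$ if $C_{n+1}$ is empty. Increase $n$ and return to Step 1.

---

**Theorem 3.1.** *Under these assumptions, if $\Gamma\ne\emptyset$, then Algorithm 1 converges strongly to $P_\Gamma u$.*

*Proof.* Put $x^\dagger=P_\Gamma u$ and $\tau=\max_j\|T_j\|$. Since $S_{j_k}$ is nonexpansive and fixes $T_{j_k}x^\dagger$,

$$\langle d_k,y_k-T_{j_k}x^\dagger\rangle\ge\tfrac12\|d_k\|^2.$$

For $n\ge\max\{\tau,\|x^\dagger\|\}$ we have $\|T_j(x^\dagger-\Pi_{m(n)}x^\dagger)\|\le1/n$. Hence $x^\dagger\in C_{n+1}$ and

$$\|x_{n+1}-u\|\le\|x^\dagger-u\|. \tag{6}$$

Thus $(x_n)$ is bounded in $C$, and so it is relatively compact. Let a subsequence converge to $\bar x$, and let $k<n+1$ be large consecutive indices of this subsequence. From $x_{n+1}\in C_{n+1}$ we get

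$$\tfrac12\|d_k\|\le\tau\|x_k-\Pi_{m(n)}x_{n+1}\|+\tfrac1n\longrightarrow0.$$

By the choice of $j_k$ and continuity, $\bar x\in\Gamma$. Now (6) forces $\bar x=x^\dagger$. $\square$

Our main result is that no algorithm can reach any other input set.

**Theorem 3.2.** *Suppose that $C$ is not boundedly compact. For every adjoint-free algorithm and every $\varepsilon>0$, there are $T:H\to Y$ with $\|T\|\le\varepsilon$ and $b\in T(C)$ on which the algorithm succeeds with probability less than $\varepsilon$. One may require $T$ to be of trace class or, alternatively, to be surjective.*

*Proof.* We use infinitely many conflicting equations and reconcile them by slack variables placed in remote directions. The algorithm cannot tell a very remote slack variable from a missing one. There are four steps.

**Step 1. A family of random problems.**

Take $p,\Lambda,\Theta$ from Lemma 2.2. Fix an integer $\nu>10/\varepsilon$, and put

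$$\theta=\frac1{2(\nu+2)},\qquad\eta=\frac{\theta}{5\nu},\qquad\mathcal C=\{5\eta,10\eta,\dots,5\nu\eta\}.$$

Relabel the Riesz sequence as $\varphi_1,\dots,\varphi_\nu$ and $\varphi_{i,k}$ with $i,k\in\mathbb N$. Relabel the coordinates of $\ell^1$ accordingly, and set $\varphi_{i,\infty}=0$. Assign to each $i$ a *type* $(j_i,c_i)\in\{1,\dots,\nu\}\times\mathcal C$ so that every type occurs infinitely often.

Take $g_i$ as in Lemma 2.3 with $\Lambda\,\mathbb E\|g_i\|\le2^{-i-1}\theta$. Call the noise *good* if $\Lambda\|g_i\|\le\theta$ for all $i$. By Markov's inequality, this has probability at least $1/2$.

Let $(f_i)$ be an orthonormal basis of $Y$. For $\kappa\in\overline{\mathbb N}^{\mathbb N}$ define

$$a_i=\varphi_{j_i}+g_i+2^i\varphi_{i,\kappa_i},\qquad Tx=\sum_i\lambda_i\langle a_i,x\rangle f_i,\qquad b=Tp+\sum_i\lambda_ic_if_i.$$

Take $\lambda_i=\tau4^{-i}$ for the trace class version and $\lambda_i=\tau2^{-i}$ for the surjective version. Almost surely $T$ is bounded, and in the first version it is of trace class. For good noise, $\|T\|/\tau$ is bounded independently of $\kappa$. Fix $\tau>0$ so that $\|T\|\le\varepsilon$ for good noise.

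The equation $Tx=b$ is equivalent to

$$\langle a_i,x-p\rangle=c_i\qquad(i\ge1). \tag{7}$$

**Step 2. Consistency.**

Let $F=\{i:\kappa_i=\infty\}$. Suppose that the noise is good and that the $j_i$, $i\in F$, are distinct. For $\|y\|\le\Lambda$, define $s=s(y)\in\ell^1$ by

$$s_{j_i}=c_i-\langle g_i,y\rangle\quad(i\in F),\qquad s_{i,\kappa_i}=2^{-i}\big(c_i-\langle g_i,y\rangle-s_{j_i}\big)\quad(i\notin F),$$

with all other coordinates zero. Then

$$\|s(y)\|_1\le2\theta(\nu+2)=1,\qquad\|s(y)-s(y')\|_1\le\frac{\|y-y'\|}{2\Lambda}.$$

Hence $\Theta\circ s$ is a contraction of the ball of radius $\Lambda$. If $y$ is its fixed point, then $x=p+y$ lies in $C$ and satisfies (7). So $b\in T(C)$.

This argument used only $|c_i|\le\theta$. It therefore also shows that every $f_i$ lies in the range of $T$. When $\lambda_i=\tau2^{-i}$, the operator $T$ is a compact perturbation of

$$x\mapsto\tau\sum_{i\notin F}\langle\varphi_{i,\kappa_i},x\rangle f_i,$$

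whose range is closed and of finite codimension. Thus $T$ has closed range, and it is surjective.

**Step 3. Continuous dependence on $\kappa$.**

The vector $b$ is determined by $Tp$, so we count $p$ as an initial query. Lemma 2.3 then gives (5) with

$$\Delta_{i,n,k}=n\min\Big\{1,\,2^i\sup_{l\ge k}|\varphi_{i,l}|_{i,n}\Big\}.$$

These functions decrease to $0$, because $V_n$ is finite-dimensional and $\varphi_{i,l}\rightharpoonup0$ as $l\to\infty$. Let $\mathcal K$ be given by Lemma 2.5. We also write $\mathbb P_\kappa$ for the joint law of the transcript and the noise.

**Step 4. Selection of a hard problem.**

Put $\ell_j(x)=\langle\varphi_j,x-p\rangle$. Let $O_N$ be the event that

$$\sup_n\|x_n-p\|>N\quad\text{or}\quad|\ell_j(x_n)-\ell_j(x_{n'})|>\eta\ \text{ for some }j\le\nu\text{ and }n,n'\ge N.$$

These events decrease to an event $O_\infty$, on which $(x_n)$ does not converge weakly. Each $O_N$ is an increasing union of events determined by finitely many answers. By Step 3, the function $\kappa\mapsto\mathbb P_\kappa(O_N)$ is lower semicontinuous on $\mathcal K$.

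For finite $F$, let $\mathcal K_F=\{\kappa\in\mathcal K:\kappa_i=\infty\text{ for }i\in F\}$. Call $\kappa\in\mathcal K_F$ *generic* if all its other entries are finite and all the above functions, restricted to $\mathcal K_F$, are continuous at $\kappa$. A bounded semicontinuous function on a compact metric space is continuous on a dense $G_\delta$ set. By Baire's theorem, generic points are dense in $\mathcal K_F$.

Start with $F_0=\emptyset$ and a generic $\kappa^0\in\mathcal K$. For $j=1,\dots,\nu$ we construct a set $F_j$ and a generic $\kappa^j\in\mathcal K_{F_j}$. Write $\beta_j=\mathbb P_{\kappa^j}(O_\infty)$.

Given $\kappa^{j-1}$, choose first $N$ and then $c\in\mathcal C$ so that, at $\kappa=\kappa^{j-1}$,

$$\mathbb P_\kappa(O_N)<\beta_{j-1}+\frac1\nu,\qquad\mathbb P_\kappa\big(|\ell_j(x_N)-c|\le2\eta\big)<\frac2\nu. \tag{8}$$

Such a $c$ exists because the $\nu$ intervals $[c-2\eta,c+2\eta]$ are disjoint. Both inequalities hold on an open neighborhood $U$ of $\kappa^{j-1}$ in $\mathcal K_{F_{j-1}}$.

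Choose an index $i$ of type $(j,c)$ so large that $\mathbb P(N\|g_i\|>\eta)\le1/\nu$ and that $\kappa^{j-1}$ stays in $U$ when its $i$-th entry is made infinite. Put $F_j=F_{j-1}\cup\{i\}$, and take a generic point $\kappa^j$ of $\mathcal K_{F_j}$ lying in $U$.

Suppose that the algorithm succeeds under $\kappa^j$, with weak limit $\bar x$. Then $O_\infty$ does not occur. If $O_N$ does not occur either, then $\|\bar x-p\|\le N$ and $|\ell_j(x_N)-\ell_j(\bar x)|\le\eta$. If moreover $N\|g_i\|\le\eta$, the $i$-th equation in (7) gives $|\ell_j(\bar x)-c|\le\eta$, and so $|\ell_j(x_N)-c|\le2\eta$. By (8),

$$\mathbb P_{\kappa^j}(\text{success})\le\mathbb P_{\kappa^j}(O_N\setminus O_\infty)+\frac3\nu\le\beta_{j-1}-\beta_j+\frac4\nu.$$

The right-hand sides sum to at most $5$. Hence the success probability is at most $5/\nu$ for some $j$. By Fubini's theorem, there is a good realization of the noise for which the success probability over the seed is at most $10/\nu<\varepsilon$. Step 2 applies to this realization. $\square$

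Theorems 3.1 and 3.2 give the dichotomy.

**Corollary 3.3.** *For a nonempty closed convex set $C\subset H$, the following are equivalent.*

1. *$C$ is boundedly compact.*
2. *Some deterministic adjoint-free algorithm converges strongly to a solution of every consistent problem (3) with input set $C$ and cocoercive $B_j$.*
3. *Some adjoint-free algorithm has success probability bounded away from zero on the consistent problems (4).*

The problems in Theorem 3.2 may have many solutions. For bounded $C$ this is unavoidable. Indeed, minimizing $\|Tx-b\|$ over the first $n$ points of a dense sequence in $C$ gives weak convergence whenever the solution is unique. For $C=H$, uniqueness does not help.

**Theorem 3.4.** *Let $C=H$. For every adjoint-free algorithm and every $\varepsilon>0$, there are an injective compact $T:H\to Y$ with $\|T\|\le\varepsilon$ and $b\in T(H)$ on which the algorithm succeeds with probability less than $\varepsilon$.*

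*Proof.* We add equations which eliminate the unused slack directions without revealing the used ones.

**Step 1. The family.**

Identify both $H$ and $Y$ with $\ell^2\oplus\bigoplus_{i,k}H_{i,k}$, where $H_{i,k}=\mathbb R^{4k}$. Let $(\varphi_j)$ be the standard basis of the first summand. Assign types $(j_i,c_i)\in\mathbb N\times\{0,1,2,\dots\}$ so that $c_i\le i$ and every type occurs infinitely often.

Take independent $g_i$, $G_{i,k}$ and $z_{i,k}\in H_{i,k}$ as in Lemmas 2.3 and 2.4, with $\mathbb E\|g_i\|\le2^{-i-4}$. Put $z_{i,\infty}=0$ and

$$a_i=\varphi_{j_i}+g_i+2^{i+2}z_{i,\kappa_i},\qquad M_{i,k}=\begin{cases}G_{i,k}(Id-z_{i,k}z_{i,k}^\top),&k=\kappa_i,\\ G_{i,k},&k\ne\kappa_i.\end{cases}$$

Define

$$Tx=\big((\lambda_i\langle a_i,x\rangle)_i,\ (\mu_{i,k}M_{i,k}x_{i,k})_{i,k}\big),\qquad b=\big((\lambda_ic_i)_i,\,0\big).$$

Choose the positive weights so small that the expectation of

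$$W=\sum_i\lambda_i(1+\|g_i\|+2^{i+2})+\sum_{i,k}\mu_{i,k}\|G_{i,k}\|$$

is at most $\varepsilon/4$. Then $T$ is almost surely compact, with $\|T\|\le W$. Call a realization *good* if $W\le\varepsilon$, $\sum_i\|g_i\|\le1/4$ and all $G_{i,k}$ are invertible. This has probability at least $1/2$.

**Step 2. Existence and uniqueness.**

Call $\kappa$ *proper* if each $j$ equals $j_i$ for exactly one $i$ with $\kappa_i=\infty$, and $c_i=0$ for all but finitely many of these $i$. Let $\kappa$ be proper and the realization good.

Put $u_i=\varphi_{j_i}$ and $t_i=1$ if $\kappa_i=\infty$. Otherwise put $u_i=z_{i,\kappa_i}$ and $t_i=2^{i+2}$. The equations $M_{i,k}x_{i,k}=0$ say exactly that $x$ lies in the closed span $Z$ of the orthonormal sequence $(u_i)$. Moreover,

$$\sum_i\|a_i/t_i-u_i\|\le\sum_i\|g_i\|+\sum_i2^{-i-2}\le\tfrac12.$$

So $x\mapsto(\langle a_i,x\rangle/t_i)_i$ is within $1/2$ of a unitary map $Z\to\ell^2$, and hence is bijective. Since $(c_i/t_i)\in\ell^2$, the operator $T$ is injective and $b\in T(H)$.

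**Step 3. Continuous dependence on $\kappa$.**

Let $\kappa'$ arise from $\kappa$ by making the entries $i\in I$ finite. Let $\mathbb P'$ be the law obtained from the vectors $a_i$ of $\kappa$ and the matrices of $\kappa'$. The changed blocks are independent of all the remaining data, which we may include in the seed. Lemma 2.4 gives

$$\|\mathbb P'-\mathbb P_\kappa\|_n\le\xi:=\sum_{i\in I}\frac n{2\sqrt{\kappa_i'}}.$$

Put

$$D_{i,n,k}=2^{i+2}\sup\{|z|_{i,n}:z\in H_{i,l},\ \|z\|=1,\ l\ge k\}.$$

This depends only on the queries and decreases to $0$ as $k\to\infty$. Apply Lemma 2.3 conditionally on all $G_{i,k}$ and $z_{i,k}$, and then pass from $\mathbb P'$ to $\mathbb P_\kappa$ in the expectation. We obtain

$$\|\mathbb P_{\kappa'}-\mathbb P'\|_n\le n\,\mathbb E_\kappa\min\Big\{1,\sum_{i\in I}D_{i,n,\kappa_i'}\Big\}+n\xi.$$

Thus (5) holds with $\Delta_{i,n,k}=n\min\{1,D_{i,n,k}\}+n^2/\sqrt k$. Let $\mathcal K$ be given by Lemma 2.5.

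**Step 4. Selection of a hard problem.**

Now let $O_N=\{\sup_n\|x_n\|>N\}$ and $O_\infty=\bigcap_NO_N$. Again $\kappa\mapsto\mathbb P_\kappa(O_N)$ is lower semicontinuous.

A *prefix* is a finite initial segment $\sigma$ of a point of $\mathcal K$ whose infinite entries have distinct $j_i$. Let $[\sigma]$ be the set of all its extensions in $\mathcal K$, and put

$$\beta=\inf_{\sigma,N}\ \sup_{\kappa\in[\sigma]}\mathbb P_\kappa(O_N).$$

Fix $\sigma$ and $N$ for which the supremum is less than $\beta+\varepsilon/2$. Extend $\sigma$ by finite entries followed by one infinite entry, at an index $i_0$ with a new value $j_{i_0}$ and with $c_{i_0}>2N$.

For $t=1,2,\dots$, extend the current prefix $\sigma$ as follows. The set

$$\{\kappa\in[\sigma]:\mathbb P_\kappa(O_t)>\beta-1/t\}$$

is nonempty and open in $[\sigma]$. It therefore contains $[\sigma']$ for some longer prefix $\sigma'$ whose new entries are all finite. Pass to $\sigma'$. If no infinite entry has $j_i=t$, append further finite entries and one infinite entry of type $(t,0)$.

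The resulting $\kappa$ is proper, and

$$\mathbb P_\kappa(O_\infty)\ge\beta,\qquad\mathbb P_\kappa(O_N)<\beta+\varepsilon/2.$$

For a good realization, the solution $\bar x$ satisfies $\langle\varphi_{j_{i_0}}+g_{i_0},\bar x\rangle>2N$, so $\|\bar x\|>N$. Success then implies $O_N\setminus O_\infty$, an event of probability less than $\varepsilon/2$. Fubini's theorem gives a good realization with success probability less than $\varepsilon$. $\square$

We turn to approximate adjoints. Suppose that an operator $T_0:H\to Y$ is completely known and that $\|T^*-T_0^*\|=\|T-T_0\|\le\delta$. The algorithm may use $T_0$ and $T_0^*$ freely and still evaluates $T$ exactly. The essential minimum modulus [6] of $T_0$ is $m_e(T_0)=\min\sigma_{\rm ess}(|T_0|)$. Put

$$\rho(T_0)=\max\{m_e(T_0),m_e(T_0^*)\}.$$

This number vanishes exactly when $T_0$ is not semi-Fredholm, and in particular when $T_0$ is compact.

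**Theorem 3.5.** *Consider all consistent equations $Tx=b$ with $\|T-T_0\|\le\delta$.*

1. *If $\delta<\rho(T_0)$, one deterministic adjoint-free algorithm converges strongly to a solution of each of them.*
2. *If $\delta>\rho(T_0)$, then for every adjoint-free algorithm and every $\varepsilon>0$, the success probability is less than $\varepsilon$ on one of them with $T$ injective.*

*Proof.* **Step 1. Reduction to finitely many equations when $\delta<\rho(T_0)$.**

Choose $\delta<t<\rho(T_0)$. By the spectral theorem, there is $R:Y\to H$ with $\|R\|\le1/t$ satisfying one of the following conditions.

- (a) $R$ maps into a closed subspace $H'$ of finite codimension, and $RT_0=Id$ on $H'$.
- (b) $R=R\Pi$ and $\Pi T_0R=\Pi$, where $\Pi$ is an orthogonal projection in $Y$ with finite-dimensional kernel.

Case (a) occurs if $m_e(T_0)>t$. Case (b) follows by applying (a) to $T_0^*$ and taking adjoints.

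Let $\Phi_n(y)$ be the $n$-th iterate of $x\mapsto x+R(b-Tx)$, starting from $y$. In case (a), the increments lie in $H'$ and are multiplied at each step by $R(T_0-T)$. In case (b), the vectors $\Pi(b-Tx)$ are multiplied by $\Pi(T_0-T)R$. In both cases there are a continuous affine map $\Phi$ and a constant $c$ with

$$\|\Phi_n(y)-\Phi(y)\|\le c(1+\|y\|)(\delta/t)^n. \tag{9}$$

The affine map $\Psi(y)=T\Phi(y)-b$ vanishes at every solution, and its range is finite-dimensional. Indeed, in case (a), $\Phi(y)=\Phi(y')$ whenever $y-y'\in H'$, and in case (b), $\Pi\Psi=0$.

The set $\Psi(\bigcup_mX_m)$ is a dense affine subspace of $\Psi(H)$, so it equals $\Psi(H)$. Hence there is a least $m^*$ for which $\Psi$ has a zero in $E_{m^*}$, where $E_m=\{y\in X_m:\|y\|\le m\}$. Let $y^*$ be the zero of least norm in $E_{m^*}$.

**Step 2. The algorithm.**

At stage $n$, compute the affine maps $\Phi_n$ and $T\Phi_n$ on $X_n$. This takes finitely many queries. Find the least $m\le n$ for which

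$$\{y\in E_m:\|T\Phi_n(y)-b\|\le1/n\}$$

is nonempty. Let $y_n$ be its element of least norm, and output $\Phi_n(y_n)$. If there is no such $m$, output $0$.

By (9) and compactness, for large $n$ these sets are empty when $m<m^*$, while the set for $m^*$ contains $y^*$. Thus $\|y_n\|\le\|y^*\|$, and every cluster point of $(y_n)$ is a zero of $\Psi$ in $E_{m^*}$. It follows that $y_n\to y^*$, and the outputs converge to the solution $\Phi(y^*)$.

**Step 3. The case $\delta>\rho(T_0)$.**

Choose $\rho(T_0)<t<\delta$ and put

$$T'=T_0\,\mathbf 1_{(t,\infty)}(|T_0|)=\mathbf 1_{(t,\infty)}(|T_0^*|)\,T_0.$$

Then $\|T'-T_0\|\le t$, and both $H_0=\ker T'$ and $Y_0=\ker (T')^*$ are infinite-dimensional.

For injective $S:H_0\to Y_0$ with $\|S\|\le\delta-t$, the operator $T=T'+SP_{H_0}$ is injective and lies within $\delta$ of $T_0$. For $b\in S(H_0)$, the equations $Tx=b$ and $Sx=b$ have the same solution. Each query to $T$ costs one query to $S$. Projecting the iterates onto $H_0$ therefore gives an adjoint-free algorithm for $S$, and Theorem 3.4 applies to it. $\square$

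## 4. Performance Limits in Examples

**Example 4.1.** Let $H=\ell^2$. On the Hilbert cube $\{x:|x_l|\le1/l\text{ for all }l\}$, Algorithm 1 applies with $m(n)=n^4$. The unit ball, the nonnegative cone and the simplex $\{x:x_l\ge0,\ \sum_lx_l\le1\}$ all contain the standard basis. Theorem 3.2 therefore excludes every adjoint-free algorithm on these sets, although (2) converges weakly on each of them.

**Example 4.2.** Let $f(x)=\|Tx-b\|^2$. Its values and its derivatives in prescribed directions can be computed from evaluations of $T$. By Theorem 3.4, no algorithm with Borel rules that uses only this information converges weakly, almost surely, to the minimizer of every continuous strictly convex quadratic on $\ell^2$ that has one. This covers coordinate descent and random direction methods with arbitrary selection and regularization rules.

**Example 4.3.** Fix $r,L>0$. Given $T:H\to Y$ with $\|T\|\le rL$ and $b\in T(H)$, define on $Y\oplus H$

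$$B_\pm(v,x)=\pm r^{-1}(Tx,-T^*v),\qquad Z_\pm=\{(v,x):v\pm(Tx-b)=0\},\qquad A_\pm=N_{Z_\pm}-B_\pm.$$

The operators $B_\pm$ are skew and $L$-Lipschitz, so the $A_\pm$ are maximal monotone. The common zeros of $A_++B_+$ and $A_-+B_-$ are the points $(0,x)$ with $Tx=b$.

For every $w\in Y$, the vector $(Id-rB_\pm)(w,0)=(w,\pm T^*w)$ is normal to $Z_\pm$. Consequently

$$J_r^{A_\pm}(Id-rB_\pm)(v,x)=\big(\mp(Tx-b),\,x\big).$$

Each forward–backward evaluation thus costs one evaluation of $T$ and none of $T^*$. Apply Theorem 3.4 to the second components of the iterates. It shows that *no algorithm with Borel rules that sees only the forward–backward operators with a fixed step $r$ converges weakly, almost surely, on every consistent split inclusion with monotone $L$-Lipschitz single-valued parts*. This holds even if the transfer operator is the identity, the solution is unique and $rL$ is arbitrarily small.

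The proof in [1] uses nonexpansiveness of the forward–backward operators. At a fixed step size, no inertial, regularization or projection device can replace that property by monotonicity and Lipschitz continuity of the single-valued parts. Methods that evaluate those parts separately, such as Tseng's [20], are outside this statement.

## 5. Conclusions

For a known input set and cocoercive single-valued parts, the adjoints can be removed from all consistent split problems exactly when that set is boundedly compact. Without constraints, the obstruction already appears for surjective linear equations and for uniquely solvable ones, and randomization does not remove it. For linear equations, an approximate adjoint suffices below the threshold $\rho(T_0)$ and fails above it.

We claim no rates for the two positive algorithms. The boundary case $\delta=\rho(T_0)>0$ and the mismatch threshold under general convex constraints are not settled here.
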